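# A SHORT PROOF OF CONVERGENCE IN ELLIPTIC SHAPE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Eppler, Harbrecht, and Schneider on the existence and quasi-optimality of Ritz–Galerkin approximations to a stable optimal shape under a two norm discrepancy. Both assertions follow together from Taylor's formula and one inverse estimate, and the constant in the error bound drops to its square root. Besides the inverse estimate, the trial spaces need only approximate the optimal shape simultaneously in both norms. This property follows, in the original setting, from the stability of the $L^2$-projections, which the original proof uses without listing it as a hypothesis. We show by an example that it cannot be omitted.

**Key words.** shape optimization, two norm discrepancy, Ritz–Galerkin method, quasi-optimality

**AMS subject classifications.** 49Q10, 49M25, 65K10

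## 1. Introduction.

An optimal shape is often computed by describing its boundary through a function $r$ and minimizing the objective $J(r)$ over a finite dimensional space $V_N$. The analysis of this method involves two norms. The objective is differentiable in a space $X$ of smooth functions, such as $C^{2,\alpha}$, while its Hessian at the optimum $r^\star$ is coercive only in a weaker Sobolev space $H^s$; see [4]. Hence, a discrete minimizer is controlled in $H^s$, but only as long as it stays close to $r^\star$ in $X$.

Eppler, Harbrecht, and Schneider [6] treated this difficulty in an abstract setting. Their main result has two parts. For large $N$, the discrete minimizer in a small $X$-ball around $r^\star$ is an interior point [6, Theorem 3.7], and its $H^s$-error is at most a constant times that of the best approximation [6, Theorem 3.9]. The first part is proved by bounding $J$ from below on the boundary of the ball through three auxiliary infima. The second is then derived from Galerkin orthogonality and from the monotonicity and Lipschitz continuity of the gradient. Error estimates for particular shape problems were obtained later in [7, 10], but we know of no other proof of the abstract theorem.

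In the present paper, the two parts are proved in the opposite order. The error bound follows from comparing two values of $J$, whether or not the minimizer is interior. The inverse estimate then places *every* trial function that satisfies this bound inside the ball. Neither an analysis of the boundary of the ball nor an estimate of the gradient is required.

The tools are classical. Localization to a ball is customary in optimal control [2]. Comparing energies is the idea behind Céa's lemma for symmetric problems [3] and behind its nonlinear version due to Grohs, Hardering, and Sander [8]. Hardering [9] combines the latter with inverse estimates for manifold-valued maps, and these two papers are the closest to ours in method. The quadratic bounds (3.3) below, a comparison of values of $J$, and the inverse estimate all occur in [6] as well. Our contribution is an arrangement in which they prove the whole theorem on their own.

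One point in the statement needs care. The proof in [6] uses two estimates for the $L^2$-projection, recalled in (2.2), which do not follow from the assumptions listed there. In fact, with the listed assumptions alone, [6, Theorem 3.7] is false. We therefore make explicit a condition (V5) which (2.2) implies. Given the listed assumptions, (V5) is necessary and sufficient for the theorem to hold for all small balls, so it costs no generality.

Section 2 fixes the setting, and section 3 contains the theorem and its complete proof. Section 4, on which the proof does not depend, verifies (V5) for standard trial spaces, shows its necessity, and gives the counterexample.

## 2. Setting and background.

**2.1. Assumptions on the objective.** Let the Banach space $X$ be continuously embedded in $H^s$, and let $J:X\to\mathbb R$ be twice continuously differentiable. For a fixed $r^\star\in X$, we write $B_\delta$ and $\overline B_\delta$ for the open and the closed $X$-ball of radius $\delta$ around $r^\star$. As in [6], we suppose that there are constants $\delta_0,C_S,c_E>0$ and a function $\eta$ with $\eta(t)\to0$ as $t\to0$ such that, for all $r\in\overline B_{\delta_0}$ and $h,h_1,h_2\in X$,

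$$\nabla J(r^\star)[h]=0,\tag{A1}$$

$$|\nabla^2J(r)[h_1,h_2]|\le C_S\|h_1\|_{H^s}\|h_2\|_{H^s},\tag{A2}$$

$$\nabla^2J(r^\star)[h,h]\ge c_E\|h\|_{H^s}^2,\tag{A3}$$

$$\big|\big(\nabla^2J(r)-\nabla^2J(r^\star)\big)[h_1,h_2]\big|\le\eta(\|r-r^\star\|_X)\,\|h_1\|_{H^s}\|h_2\|_{H^s}.\tag{A4}$$

We call a radius $\delta>0$ *admissible* if

$$\frac{c_E}{2}\|h\|_{H^s}^2\le\nabla^2J(r)[h,h]\le C_S\|h\|_{H^s}^2\qquad\text{for all } r\in\overline B_\delta,\ h\in X.\tag{2.1}$$

By (A2)–(A4), this is the case as soon as $\delta\le\delta_0$ and $\eta\le c_E/2$ on $(0,\delta]$. The radius in [6, subsection 3.4] is chosen so that (2.1) holds. We set

$$\kappa:=\sqrt{2C_S/c_E}$$

and note that $\kappa\ge1$ by (2.1).

**2.2. Assumptions on the trial spaces.** The following conditions on the finite dimensional spaces $V_N\subset H^k\subset X$ are listed in [6]:

$$\|r\|_X\le c_X\|r\|_{H^k}\qquad\text{for all } r\in H^k,\tag{V1}$$

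$$V_0\subset V_1\subset\cdots,\qquad \textstyle\bigcup_N V_N\ \text{ is dense in } H^k,\tag{V2}$$

$$\|v\|_{H^k}\le E(N)\|v\|_{H^s}\qquad\text{for all } v\in V_N,\tag{V3}$$

$$\inf_{v\in V_N}\|r-v\|_{H^s}=o\big(1/E(N)\big)\|r\|_{H^\ell}\qquad\text{for } r\in H^\ell,\ k<\ell\le L.\tag{V4}$$

It is also assumed there that $r^\star\in H^\ell$ for some $\ell>k$. Furthermore, parts (i) and (iv) of the proof of [6, Theorem 3.7] use that the $L^2$-orthogonal projections $P_N$ onto $V_N$ satisfy

$$\|r^\star-P_Nr^\star\|_{H^t}\le C\inf_{v\in V_N}\|r^\star-v\|_{H^t},\qquad t\in\{s,k\},\tag{2.2}$$

with $C$ independent of $N$.

Of all this, we keep only (V1), (V3), and the existence of *some* $p_N\in V_N$ with

$$\|p_N-r^\star\|_X+E(N)\|p_N-r^\star\|_{H^s}\to0\qquad\text{as } N\to\infty.\tag{V5}$$

In the setting of [6], one takes $p_N=P_Nr^\star$. The first term then tends to zero by (V1), (2.2), and (V2), and the second by (2.2) and (V4).

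**2.3. The discrete problem.** The approximate shape is defined by

$$J(v)\to\min,\qquad v\in V_N\cap\overline B_\delta.\tag{$P_N^\delta$}$$

A minimizer $u$ which lies in the open ball $B_\delta$ solves the Ritz–Galerkin equation

$$\nabla J(u)[v]=0\qquad\text{for all } v\in V_N.\tag{2.3}$$

Since $V_N$ is finite dimensional, it contains a best approximation $q_N$ to $r^\star$ in $H^s$. We write

$$d_N:=\|q_N-r^\star\|_{H^s}=\inf_{v\in V_N}\|v-r^\star\|_{H^s}.$$

## 3. Existence and convergence of approximate solutions.

By subsection 2.2, the next theorem applies under the hypotheses used in [6]. It yields both Theorem 3.7 and Theorem 3.9 of that paper, where the error bound has the larger constant $\kappa^2=2C_S/c_E$.

**THEOREM 3.1.** *Assume* (A1)–(A4), (V1), (V3), *and* (V5), *and let $\delta$ be admissible. Then there is an $N_0$ such that, for all $N\ge N_0$, problem $(P_N^\delta)$ has exactly one solution $r_N^\star$. This solution lies in the open ball $B_\delta$, is the only solution of* (2.3) *in $V_N\cap\overline B_\delta$, and satisfies*

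$$\|r_N^\star-r^\star\|_{H^s}\le\sqrt{\frac{2C_S}{c_E}}\ \inf_{v\in V_N}\|v-r^\star\|_{H^s}.\tag{3.1}$$

*Moreover, $r_N^\star\to r^\star$ in $X$.*

*Proof.* (i) Let $v\in V_N$ satisfy $\|v-r^\star\|_{H^s}\le\kappa d_N$. Since $d_N\le\|p_N-r^\star\|_{H^s}$, applying (V1) and (V3) to $v-p_N$ gives

$$\begin{aligned}\|v-r^\star\|_X&\le c_XE(N)\|v-p_N\|_{H^s}+\|p_N-r^\star\|_X\\&\le c_X(\kappa+1)E(N)\|p_N-r^\star\|_{H^s}+\|p_N-r^\star\|_X=:\varepsilon_N.\end{aligned}\tag{3.2}$$

By (V5), $\varepsilon_N\to0$. Choose $N_0$ such that $\varepsilon_N<\delta$ for all $N\ge N_0$, and let $N\ge N_0$.

(ii) If $u,v\in\overline B_\delta$ and $\nabla J(u)[v-u]=0$, then Taylor's formula gives $J(v)-J(u)=\frac12\nabla^2J(\xi)[v-u,v-u]$ for some $\xi$ on the segment from $u$ to $v$. Hence, by (2.1),

$$\frac{c_E}{4}\|v-u\|_{H^s}^2\le J(v)-J(u)\le\frac{C_S}{2}\|v-u\|_{H^s}^2.\tag{3.3}$$

Since $\kappa\ge1$, part (i) shows that $q_N\in B_\delta$. Thus the compact set $V_N\cap\overline B_\delta$ is nonempty, and $J$ has a minimizer $r_N^\star$ on it. Using (3.3) with $u=r^\star$, as (A1) permits, we find

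$$\frac{c_E}{4}\|r_N^\star-r^\star\|_{H^s}^2\le J(r_N^\star)-J(r^\star)\le J(q_N)-J(r^\star)\le\frac{C_S}{2}d_N^2.$$

This is (3.1). Consequently, part (i) applies to $r_N^\star$ and yields $\|r_N^\star-r^\star\|_X\le\varepsilon_N<\delta$. So $r_N^\star$ is an interior point, solves (2.3), and tends to $r^\star$ in $X$.

Finally, by (3.3), any solution $u\in V_N\cap\overline B_\delta$ of (2.3) satisfies $J(u)<J(v)$ for all other $v\in V_N\cap\overline B_\delta$. This proves both uniqueness assertions. ∎

*Remark* 3.2. Equation (2.3) may happen to have a solution $u\in V_N\cap\overline B_\delta$ on a level $N<N_0$. The bound (3.1) holds for every such solution, on any level and without (V5), by the usual argument for symmetric forms [3]. Indeed, put $e:=u-r^\star$ and $a:=\int_0^1\nabla^2J(r^\star+te)\,dt$. The form $a$ is symmetric and obeys the bounds (2.1). For all $v\in V_N$ we have $a[e,v]=\nabla J(u)[v]-\nabla J(r^\star)[v]=0$, and therefore $a[e,e]\le a[e+v,e+v]$. The choice $v=q_N-u$ gives $\|e\|_{H^s}\le\kappa d_N$.

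## 4. The simultaneous approximation property.

**4.1. Standard trial spaces.** Simultaneous approximation is a familiar property of finite element spaces; see [1]. It can be checked without (2.2) by Bernstein's telescoping argument; cf. [5].

**LEMMA 4.1.** *Assume* (V1)–(V3), *$r^\star\in H^k$, and $\sum_NE(N+1)\,d_N<\infty$. Then* (V5) *holds with $p_N=q_N$.*

*Proof.* The spaces are nested, so $d_{N+1}\le d_N$ and $\|q_{N+1}-q_N\|_{H^k}\le2E(N+1)d_N$. Hence $(q_N)$ converges in $H^k$, and thus in $X$. Its limit is $r^\star$, because $d_N\to0$ by (V2). Moreover, $E(N+1)d_{N+1}\le E(N+1)d_N\to0$. ∎

For splines with step width $h_N\sim2^{-N}$, as in [6, Remark 3.5], one has $E(N)\sim h_N^{s-k}$ and $d_N\lesssim h_N^{\ell-s}$ with $\ell>k$. The series is then dominated by a geometric one. Provided that $k$ is large enough for (V1), Theorem 3.1 gives the rate $h_N^{\ell-s}$.

For trigonometric polynomials of degree $N$, one has $E(N)\sim N^{k-s}$. The Fourier sums $p_N$ satisfy $N^{k-s}\|p_N-r^\star\|_{H^s}\lesssim\|p_N-r^\star\|_{H^k}\to0$. In this case, (V1) and $r^\star\in H^k$ already imply (V5).

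**4.2. Necessity.** Condition (V5) is forced by the conclusion of [6, Theorem 3.7].

**LEMMA 4.2.** *Assume* (A1)–(A4), (V1)–(V4), *and $r^\star\in H^\ell$ for some $\ell>k$. Suppose that, for every sufficiently small $\delta$, problem $(P_N^\delta)$ has a solution in $B_\delta$ for all large $N$. Then* (V5) *holds.*

*Proof.* Fix an admissible radius $\delta_1$. By (3.3), which rests on (2.1) alone, equation (2.3) has at most one solution $p_N$ in $V_N\cap\overline B_{\delta_1}$. By hypothesis, for each small $\delta$ this solution exists and belongs to $B_\delta$ once $N$ is large. Thus $p_N\to r^\star$ in $X$. Remark 3.2 and (V4) give $E(N)\|p_N-r^\star\|_{H^s}\le\kappa E(N)d_N\to0$. ∎

**4.3. A counterexample.** It remains to see that (V1)–(V4) do not suffice.

**PROPOSITION 4.3.** *There exist an objective and trial spaces satisfying* (A1)–(A4) *and* (V1)–(V4), *with smooth $r^\star$, such that for every $\delta>0$ and all sufficiently large $N$, problem $(P_N^\delta)$ has no solution in $B_\delta$.*

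*Proof.* Let $e_1,e_2,\dots$ be the real orthonormal trigonometric basis of $L^2([0,2\pi])$, ordered by frequency. For $v=\sum_jv_je_j$, we use the periodic Sobolev norms $\|v\|_{H^t}^2=\sum_jj^{2t}v_j^2$. Take

$$s=0,\qquad k=1,\qquad X=H^1,\qquad r^\star=e_1,\qquad J(r)=\tfrac12\|r-r^\star\|_{L^2}^2.$$

Then (A1)–(A4) hold with $c_E=C_S=1$ and $\eta=0$, and every radius is admissible.

For $i,N\ge1$ and trigonometric polynomials $v$, define

$$m_i:=i!,\qquad b_i:=\frac{m_i}{\sqrt i},\qquad\varphi(v):=\sum_{i\ge1}b_iv_{m_i},\qquad g_N:=\sum_{i\le N}b_ie_{m_i}.$$

Since $b_{i+1}^2=i(i+1)b_i^2\ge2b_i^2$, we have $\|g_N\|_{L^2}^2\le2b_N^2$. We set $V_0:=\{0\}$ and

$$W_N:=\operatorname{span}\{e_1,e_2,\dots,e_{m_N},e_{m_{N+1}}\},\qquad V_N:=\{v\in W_N:\varphi(v)=0\}.$$

Thus $V_N$ consists of the functions

$$v=w-\frac{\varphi(w)}{b_{N+1}}\,e_{m_{N+1}},\qquad w\in\operatorname{span}\{e_1,e_2,\dots,e_{m_N}\}.\tag{4.1}$$

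Condition (V1) is trivial. We check (V2)–(V4) and then solve (2.3).

(i) The spaces $V_N$ are nested, and their union is the kernel of $\varphi$. The functions $z_n:=\sum_{i\le n}b_im_i^{-2}e_{m_i}$ satisfy

$$\varphi(z_n)=\|z_n\|_{H^1}^2=\sum_{i\le n}\frac1i\to\infty.$$

Hence every trigonometric polynomial $w$ is the $H^1$-limit of the elements $w-\varphi(w)z_n/\varphi(z_n)$ of this kernel. This proves (V2).

(ii) In (4.1) we have $|\varphi(w)|=|(w,g_N)_{L^2}|\le\sqrt2\,b_N\|w\|_{L^2}$ and $\|w\|_{L^2}\le\|v\|_{L^2}$. Therefore,

$$\|v\|_{H^1}\le m_N\|w\|_{L^2}+\sqrt{N+1}\,|\varphi(w)|\le3m_N\|v\|_{L^2},$$

which is (V3) with $E(N)=3m_N$.

(iii) Let $r\in H^\ell$ with $\ell>1$, and choose $w=\sum_{j\le m_N}r_je_j$ in (4.1). Then $\|r-w\|_{L^2}\le m_N^{-\ell}\|r\|_{H^\ell}$ and $|\varphi(w)|\le C_\ell\|r\|_{H^\ell}$, where $C_\ell:=\sum_im_i^{1-\ell}<\infty$. As $b_{N+1}=\sqrt{N+1}\,m_N$, we obtain

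$$E(N)\|r-v\|_{L^2}\le3\Big(m_N^{1-\ell}+\frac{C_\ell}{\sqrt{N+1}}\Big)\|r\|_{H^\ell}.$$

This proves (V4), for any $L>1$.

(iv) The only solution $u_N\in V_N$ of (2.3) is the $L^2$-projection of $e_1$ onto $V_N$. Now $V_N$ is the orthogonal complement of $g_{N+1}$ in $W_N$, and $e_1\in W_N$ satisfies $(e_1,g_{N+1})_{L^2}=1$. Hence $u_N=e_1-g_{N+1}/\|g_{N+1}\|_{L^2}^2$, and

$$\|u_N-r^\star\|_X=\frac{\|g_{N+1}\|_{H^1}}{\|g_{N+1}\|_{L^2}^2}\ge\frac{m_{N+1}b_{N+1}}{2b_{N+1}^2}=\frac{\sqrt{N+1}}{2}.$$

A solution of $(P_N^\delta)$ in $B_\delta$ would coincide with $u_N$, which is impossible once $\sqrt{N+1}\ge2\delta$. ∎

## 5. Concluding remarks.

Under the assumptions of Theorem 3.1, all trial functions that are quasi-optimal in the weak norm are close to the optimal shape in the strong norm. Using this fact twice, first for the best approximation and then for the discrete minimizer, resolves the two norm discrepancy. As in [6, Theorems 3.7 and 3.9], the objective is taken to be evaluated exactly. The consistency errors studied in [6, subsection 3.6] have not been considered here.
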